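\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\def \R {\mathbb{R}}
\def \K {\mathcal{K}}
\def \F {\mathcal{F}}
\def \x {\mathbf{x}}
\def \y {\mathbf{y}}
\def \z {\mathbf{z}}
\def \g {\mathbf{g}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}

\title{Multi-Agent Asynchronous Online Optimization with Delays:\\ a One-Step Proof for the Strongly Convex Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online optimization by several agents that receive feedback late and in different orders. For $\lambda$-strongly convex losses with gradients bounded by $G$, Bao, Wei, and Wan (2025) proved that follow-the-delayed-leader (FTDL) has regret at most $2dG^2(1+\ln T)/\lambda$ over $T$ rounds, where $d$ is the maximum delay. Their proof introduces a sequence of ideal decisions, bounds its regret, and then bounds its distance from the actual decisions. We give a simpler proof with none of these three steps. The idea is to add $d$ extra copies of the current loss to the cumulative loss. A single application of strong convexity to this sum bounds the increase of the regret in one round. The proof needs no lemma, and yields the slightly stronger bound $2dG^2\ln(1+T/d)/\lambda$. The guarantee for gradient feedback follows directly.
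\end{abstract}

\section{Introduction}
In online convex optimization (OCO) \citep{Zinkevich2003}, a decision $\x_t$ is taken from a convex set $\K\subseteq\R^n$ in each round $t$, and is charged according to a convex loss $f_t$ chosen by an adversary. The aim is to keep the regret
\[
R_T=\sum_{t=1}^T f_t(\x_t)-\min_{\x\in\K}\sum_{t=1}^T f_t(\x)
\]
small. \citet{Hsieh2022} study a multi-agent version of this game with delays. One agent acts in each round, and the feedback of round $s$ reaches agent $i$ at the end of round $s+d_{s,i}-1$, for an unknown integer $d_{s,i}\geq1$. We write $d=\max_{s,i}d_{s,i}$ for the maximum delay.

For strongly convex losses, \citet{Bao2025} show that it suffices for the active agent to minimize the sum of the losses it has received. Their main theorem states that this rule, called follow-the-delayed-leader (FTDL), ensures $R_T\leq 2dG^2(1+\ln T)/\lambda$, where $G$ bounds the gradients and $\lambda$ is the modulus of strong convexity. Their proof is the simplest we are aware of, but it is indirect. It defines an ideal decision for each round, applies the be-the-leader lemma to these decisions, converts the remaining loss into a sum of distances, and bounds each distance by a separate stability argument.

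In this paper, we prove the theorem directly, under the same assumptions and with no loss in the constant. Our observation is that, for arbitrary losses and decisions,
\[
(d+1)(R_t-R_{t-1})\leq H_t(\x_t)-\min_{\x\in\K}H_t(\x),\qquad\text{where } H_t=f_1+\dots+f_t+d\,f_t.
\]
The function $H_t$ is a sum of $t+d$ losses, and FTDL minimizes the sum of all but at most $2d$ of them. Strong convexity therefore bounds the right side by $(2dG)^2/(2(t+d)\lambda)$, and it only remains to sum over $t$. No auxiliary decision is constructed, and no distance has to be estimated. We also deduce the second theorem of \citet{Bao2025}, on gradient feedback, without repeating the analysis.

\section{Related Work}
This section recalls how the leader has been analyzed, first without delays and then with them.

\subsection{The Standard OCO}
Follow-the-leader (FTL) plays a minimizer of $\sum_{s<t}f_s$, and has $O(\log T)$ regret for strongly convex losses \citep{Hazan2007,Shalev2008}. The usual analysis \citep[e.g.,][]{Saha2012} starts from the be-the-leader lemma \citep{Kalai2005}, which says that the ideal decisions
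\begin{equation}
\label{ideal}
\tilde\x_t=\argmin_{\x\in\K}\sum_{s=1}^t f_s(\x)
\end{equation}
have non-positive regret, and then shows that $\x_t$ is close to $\tilde\x_t$.

Another well-known analysis charges round $t$ with the suboptimality of $\x_t$ for $\sum_{s\leq t}f_s$. This is the idea of the strong FTRL lemma of \citet{McMahan2017}; see also \citet{Orabona} and the primal-dual analysis of \citet{Shalev2008}. Our proof is a weighted form of this second analysis. Without the weight, it gives only $O(d^2\log T)$ under delays (see Remark~2). For gradient feedback, we use the quadratic surrogate losses of \citet{Hazan2007}.

\subsection{Multi-Agent OCO with Delays}
For one agent and a fixed delay, \citet{Weinberger2002} run $d$ copies of a non-delayed algorithm in turn. Algorithms that keep a single copy are commonly analyzed by splitting the regret into that of a non-delayed sequence and a drift term \citep{Joulani2016}. In this way, \citet{Wu2024} obtain the bound $3dG^2(1+\ln T)/\lambda$ for single-agent FTDL, allowing inexact minimization. The finer delay-dependent bounds of \citet{Qiu2025} and the reduction of \citet{Ryabchenko2026} also concern one agent, and also rest on such a split.

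With several agents, the feedback available to the active agent need not grow with time. \citet{Hsieh2022} handle convex losses in this setting by delayed dual averaging. For strongly convex losses, \citet{Bao2025} prove in turn that
\begin{equation}
\label{old}
R_T\leq G\sum_{t=1}^T\|\x_t-\tilde\x_t\|_2
\qquad\text{and}\qquad
\|\x_t-\tilde\x_t\|_2\leq\frac{2dG}{t\lambda}.
\end{equation}
The two algorithms below are theirs, and we follow them in separating the received losses from the missing ones.

A result close in spirit to ours is that of \citet{Flaspohler2021}. For regularized leaders with linear losses, they treat missing feedback as the error of an optimistic hint, and show that the regret grows linearly rather than quadratically in this error. The proof, as presented by \citet[Section 7.12.1]{Orabona}, uses an auxiliary sequence with freely chosen hints and a stability lemma. Our weight serves the same purpose as those auxiliary hints.

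\section{Our Results}
We state the assumptions, prove the bound for FTDL, and then apply it to the approximate variant.

\subsection{Assumptions}
The set $\K$ is nonempty, closed, and convex. The losses are differentiable, except in Section~\ref{sec:nonsmooth}. The following assumptions are those of \citet{Bao2025}.
\begin{assum}
\label{a-grad}
For all $t\in[T]$ and $\x\in\K$, we have $\|\nabla f_t(\x)\|_2\leq G$.
\end{assum}
\begin{assum}
\label{a-set}
The origin belongs to $\K$, and $\K$ has diameter at most $D$. We write $R=\max_{\x\in\K}\|\x\|_2\leq D$ for its radius.
\end{assum}
\begin{assum}
\label{a-sc}
There is $\lambda>0$ such that, for all $t\in[T]$ and $\x,\y\in\K$,
\[
f_t(\y)\geq f_t(\x)+\langle\nabla f_t(\x),\y-\x\rangle+\frac{\lambda}{2}\|\y-\x\|_2^2.
\]
\end{assum}

\subsection{Follow-the-Delayed-Leader}
Let $\F_t\subseteq[t-1]$ be the set of rounds whose feedback is known to the agent acting in round $t$. It contains every round $s\leq t-d$, so at most $d$ elements of $[t]$ lie outside $\F_t$. FTDL plays
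\[
\x_t\in\argmin_{\x\in\K}\sum_{s\in\F_t}f_s(\x),
\]
which is an arbitrary point of $\K$ if $\F_t=\emptyset$. The derivative of this objective at $\x_t$ toward any $\x\in\K$ is non-negative, that is,
\begin{equation}
\label{opt}
\sum_{s\in\F_t}\langle\nabla f_s(\x_t),\x_t-\x\rangle\leq0.
\end{equation}
The following theorem contains Theorem 1 of \citet{Bao2025}.

\begin{thm}
\label{thm1}
If Assumptions \ref{a-grad} and \ref{a-sc} hold, the regret of FTDL satisfies
\[
R_T\leq\frac{2dG^2}{\lambda}\ln\left(1+\frac Td\right)\leq\frac{2dG^2(1+\ln T)}{\lambda}.
\]
\end{thm}
\begin{proof}
Let $R_t(\x)=\sum_{s=1}^t(f_s(\x_s)-f_s(\x))$, so that $R_t=\max_{\x\in\K}R_t(\x)$ and $R_0=0$. Fix $t\in[T]$ and $\x\in\K$, and put $r=\|\x_t-\x\|_2$ and $H_t=\sum_{s=1}^tf_s+d\,f_t$. By definition,
\[
R_t(\x)-R_{t-1}(\x_t)=\sum_{s=1}^t\bigl(f_s(\x_t)-f_s(\x)\bigr),
\qquad
R_t(\x)-R_{t-1}(\x)=f_t(\x_t)-f_t(\x).
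\]
Adding $d$ times the second equality to the first, and using $R_{t-1}(\cdot)\leq R_{t-1}$, we get
\begin{equation}
\label{chain}
\begin{aligned}
(d+1)\bigl(R_t(\x)-R_{t-1}\bigr)
&\leq H_t(\x_t)-H_t(\x)\\
&\leq\langle\nabla H_t(\x_t),\x_t-\x\rangle-\frac{(t+d)\lambda}{2}r^2\\
&\leq 2dGr-\frac{(t+d)\lambda}{2}r^2
\;\leq\;\frac{2d^2G^2}{(t+d)\lambda}.
\end{aligned}
\end{equation}
The second inequality is Assumption~\ref{a-sc} for the $t+d$ losses in $H_t$. In the third, the losses indexed by $\F_t$ contribute at most $0$ to the inner product by Eq.~\eqref{opt}, and each of the at most $2d$ others contributes at most $Gr$ by Assumption~\ref{a-grad}. The last inequality maximizes the quadratic in $r$.

Since $\x$ is arbitrary, $R_t-R_{t-1}\leq 2dG^2/((t+d)\lambda)$. Summing over $t$ completes the proof, because $\sum_{t=1}^T1/(t+d)\leq\ln(1+T/d)\leq1+\ln T$.
\end{proof}

\paragraph{Remark 1.} The proof through Eq.~\eqref{old} uses the optimality of two points per round, and needs two imported lemmas: be-the-leader, and quadratic growth around $\tilde\x_t$. It first uses the current loss to bound the regret by a distance, and then uses the cumulative loss to bound that distance. Eq.~\eqref{chain} instead adds the two losses with fixed weights, so the distance $r$ is eliminated by maximizing a quadratic. This works for every comparator $\x$, which is why the ideal decisions are unnecessary. The only optimality condition left is Eq.~\eqref{opt}, which expresses the definition of the algorithm.

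\paragraph{Remark 2.} To see why the extra copies matter, let $k_t=t-|\F_t|$ and replace $d\,f_t$ by $wf_t$ for any $w\geq0$. The same chain gives
\[
R_t-R_{t-1}\leq\frac{(k_t+w)^2G^2}{2(w+1)(t+w)\lambda}.
\]
The choice $w=0$ is the classical one and gives $k_t^2G^2/(2t\lambda)$, which is quadratic in the number of missing losses. The choice $w=k_t$ multiplies the numerator by only $4$, while dividing by $k_t+1$. It gives
\[
R_T\leq\frac{2G^2}{\lambda}\sum_{t=1}^T\frac{k_t}{t+k_t}
\]
for arbitrary sets $\F_t\subseteq[t-1]$. The weight appears only in the analysis, so the agents need no knowledge of the delays.

\subsection{Approximate Follow-the-Delayed-Leader}
When only the gradients $\g_s=\nabla f_s(\x_s)$ are observed, the approximate FTDL (A-FTDL) of \citet{Bao2025} shares the vectors $\z_s=\g_s-\lambda\x_s$ and plays
\[
\x_t\in\argmin_{\x\in\K}\sum_{s\in\F_t}\left(\langle\z_s,\x\rangle+\frac\lambda2\|\x\|_2^2\right).
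\]
The next theorem contains their Theorem 2.

\begin{thm}
\label{thm2}
If Assumptions \ref{a-grad}, \ref{a-set}, and \ref{a-sc} hold, the regret of A-FTDL satisfies
\[
R_T\leq\frac{2d(G+2\lambda R)^2}{\lambda}\ln\left(1+\frac Td\right)\leq\frac{2d(G+2\lambda R)^2(1+\ln T)}{\lambda}.
\]
\end{thm}
\begin{proof}
Fix a run of A-FTDL, and define the surrogate losses
\[
\tilde f_t(\x)=f_t(\x_t)+\langle\g_t,\x-\x_t\rangle+\frac\lambda2\|\x-\x_t\|_2^2.
\]
Since $\tilde f_t(\x)$ differs from $\langle\z_t,\x\rangle+\frac\lambda2\|\x\|_2^2$ by a constant, the decisions form a run of FTDL on $\tilde f_1,\dots,\tilde f_T$. These functions are $\lambda$-strongly convex, and their gradients $\g_t+\lambda(\x-\x_t)$ have norm at most $G+2\lambda R$ on $\K$. Moreover, $\tilde f_t(\x_t)=f_t(\x_t)$, and $\tilde f_t\leq f_t$ on $\K$ by Assumption~\ref{a-sc}. Hence $R_T$ is at most the regret on the surrogate losses, to which Theorem~\ref{thm1} applies with $G+2\lambda R$ in place of $G$.
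\end{proof}

\paragraph{Remark 3.} The radius can be removed from this bound. Let $\x\in\K$ and $r=\|\x-\x_t\|_2$. Adding Assumption~\ref{a-sc} for the pairs $(\x,\x_t)$ and $(\x_t,\x)$ gives $\langle\g_t,\x-\x_t\rangle\leq\langle\nabla f_t(\x),\x-\x_t\rangle-\lambda r^2\leq Gr-\lambda r^2$. Therefore
\[
\|\g_t+\lambda(\x-\x_t)\|_2^2\leq G^2+2\lambda Gr-\lambda^2r^2\leq2G^2,
\]
and the same proof shows that A-FTDL has $R_T\leq4dG^2\ln(1+T/d)/\lambda$ under Assumptions \ref{a-grad} and \ref{a-sc} alone. \citet{Qiu2025} earlier obtained diameter-free bounds for other update rules with a single agent.

\subsection{Extension to Nonsmooth Losses}
\label{sec:nonsmooth}
Both theorems remain true if $\nabla f_t$ denotes any choice of subgradients satisfying Assumptions \ref{a-grad} and \ref{a-sc}, as for the regularized hinge loss. Differentiability was used only in Eq.~\eqref{opt}. In its place, we use the standard inequality
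\begin{equation}
\label{growth}
A(\x_t)-A(\x)\leq-\frac{|\F_t|\lambda}{2}r^2,
\qquad\text{where } A=\sum_{s\in\F_t}f_s \text{ and } r=\|\x_t-\x\|_2.
\end{equation}
To verify it, let $\y=\x_t+\epsilon(\x-\x_t)$ with $0<\epsilon<1$. From $A(\y)\geq A(\x_t)\geq A(\y)+\langle\nabla A(\y),\x_t-\y\rangle$ we get $\langle\nabla A(\y),\x-\y\rangle\geq0$, since $\x-\y$ is a positive multiple of $\y-\x_t$. Assumption~\ref{a-sc} at $\y$ then gives $A(\x)\geq A(\x_t)+|\F_t|\lambda(1-\epsilon)^2r^2/2$, and we let $\epsilon\to0$.

Each of the at most $2d$ other losses in $H_t$ satisfies $f_s(\x_t)-f_s(\x)\leq Gr-\lambda r^2/2$. Adding these inequalities to Eq.~\eqref{growth} gives $H_t(\x_t)-H_t(\x)\leq2dGr-(t+d)\lambda r^2/2$, as required in Eq.~\eqref{chain}.

\section{Conclusion and Future Work}
We have shown that the $O(d\log T)$ regret bound of FTDL follows from one application of strong convexity per round, once the current loss is counted $d$ extra times. This recovers both theorems of \citet{Bao2025}, with slightly better bounds and without ideal decisions or a stability argument. The first inequality in Eq.~\eqref{chain} uses no property of the losses. It would be interesting to know whether it also helps with exp-concave losses in the multi-agent setting, a question raised by \citet{Bao2025} that we do not address here.

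\end{document}
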